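# A Short Proof of the Uniform Consistency of Asymmetric Kernel Density Estimators and Smoothed Histograms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bouezmarni and Scaillet showed that asymmetric kernel density estimators and smoothed histograms converge in probability, uniformly on compact sets, to a bounded continuous density on $[0,+\infty)$. We derive both results from one elementary inequality. The only probabilistic tools are the binomial variance and Markov's inequality, and the Dvoretzky–Kiefer–Wolfowitz inequality is not needed. The bandwidth $b\to0$ must satisfy $nb^2\to\infty$ for the gamma kernel, and $nb\to\infty$ (in place of $nb^5\to\infty$) for the inverse Gaussian and reciprocal inverse Gaussian kernels. Smoothed histograms with uniformly concentrating weights are covered when $k\to\infty$ and $n/k^2\to\infty$. For the two inverse Gaussian kernels the compact set must exclude the origin. This restriction is made in the original proof but not in the original statement, and we show that it cannot be dropped.

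*Key words and phrases*: Asymmetric kernel, smoothed histogram, uniform consistency, cell frequencies. *JEL Classification*: C13, C14. *MSC*: 62G07, 62G20.

## 1 Introduction

A symmetric kernel loses part of its mass when it is used near the endpoint of a density on $[0,+\infty)$. Two families of estimators keep all the mass on the half-line. One uses asymmetric kernels, such as the gamma kernel of Chen (2000) and the inverse Gaussian (IG) and reciprocal inverse Gaussian (RIG) kernels of Scaillet (2004). The other consists of the smoothed histograms of Gawronski and Stadtmüller (1980, 1981). The main results of Bouezmarni and Scaillet (2005), hereafter BS, are their Theorems 3.1 and 3.2. These state that both families are weakly consistent, uniformly on compact sets, when the density is bounded and continuous. (We refer throughout to the 2003 discussion paper version of BS.)

The difficulty lies in bounding the random error at all points at once. BS integrate by parts, as Nadaraya (1965) did for symmetric kernels, and then invoke the inequality of Dvoretzky, Kiefer and Wolfowitz (1956) in the form due to Massart (1990). The Fourier argument of Parzen (1962) is more elementary, but it needs an integrable characteristic function, which the gamma kernel lacks at the origin. Rates of convergence are usually obtained from covering arguments and exponential inequalities; see Einmahl and Mason (2005) for symmetric kernels and Funke and Hirukawa (2025) for the gamma kernel. Smoothed histograms were treated earlier by Stadtmüller (1983). Wied and Weißbach (2012) survey the classical proofs, and Ouimet (2026) reviews recent work on gamma kernels.

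In this paper we obtain the uniformity from a sum of variances. Cut the half-line into cells of equal width. The variances of the cell frequencies add up to at most $1/n$, so the largest error in a cell frequency is $O_P(n^{-1/2})$, whatever the width. Squeezing a kernel between its lower and upper Riemann step functions transfers this bound to the estimator. The squeeze costs little because the density is bounded, so that no cell carries much mass. The same inequality handles both families, and all that we need to know about the shape of the three kernels is that they are unimodal and how high they are.

The ingredients are classical. Approximating a kernel by step functions in order to reduce to cell counts appears in Bertrand-Retali (1978), Devroye and Wagner (1980) and, for the $L_1$ error, Devroye (1983). Bounding a maximum by a sum of squares is folklore. Remark 1 of BS observes heuristically that smoothed histograms resemble kernel estimators, and our treatment of the bias is the usual one, which they also use. Our contribution is to combine these devices so that second moments alone give the theorems of BS, with no strengthening of their bandwidth conditions.

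Section 2 defines the estimators. Section 3 states the basic inequality and the two consistency theorems, followed by an almost sure version. Section 4 explains why the origin must be excluded for the IG and RIG kernels, and Section 5 concludes. The theorems are proved in full in Appendix A.1, and the complements in Appendix A.2.

## 2 The two families of estimators

Throughout, $X_1,\dots,X_n$ are independent with a density $f$ that is continuous on $[0,+\infty)$ and satisfies $M=\sup f<\infty$. We fix a nonempty compact set $I\subset[0,+\infty)$.

The asymmetric kernel density estimator with bandwidth $b$ is
$$\hat f_b(x)=\frac1n\sum_{i=1}^nK(x,b)(X_i),$$
where $K(x,b)$ is one of the following probability densities in $t>0$:
$$K_G(x,b)(t)=\frac{t^{x/b}e^{-t/b}}{b^{x/b+1}\Gamma(x/b+1)},\qquad x\ge0,\tag{1}$$
$$K_{IG}(x,b)(t)=\frac1{\sqrt{2\pi bt^3}}\exp\left(-\frac{(t-x)^2}{2bx^2t}\right),\qquad x>0,\tag{2}$$
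$$K_{RIG}(x,b)(t)=\frac1{\sqrt{2\pi bt}}\exp\left(-\frac{(t-x+b)^2}{2bt}\right),\qquad x>b.\tag{3}$$
These laws have means $x+b$, $x$, $x$ and variances $bx+b^2$, $bx^3$, $bx+b^2$, respectively (Chen (2000), Scaillet (2004)). The IG and RIG kernels are defined on all of $I$ for small $b$ exactly when $0\notin I$.

For an integer $k\ge1$, let $A_j=(j/k,(j+1)/k]$, $j\ge0$, and let $\omega_j$ be the fraction of the sample that falls in $A_j$. The smoothed histogram is
$$\hat f_k(x)=k\sum_{j\ge0}\omega_j\,p_{kj}(x).$$
We assume that for each $x\in I$ the weights $p_{kj}(x)$, $j\ge0$, are nonnegative with sum one, and that
$$\sup_{x\in I}\sum_{j:\,|j/k-x|>\delta}p_{kj}(x)\longrightarrow0\quad\text{as }k\to\infty,\quad\text{for every }\delta>0.\tag{4}$$
These are the only properties of the Gawronski–Stadtmüller weights that BS use to prove their Theorem 3.2. In both of their examples, (4) follows from Chebyshev's inequality.

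**Example 1.** For the Poisson weights $p_{kj}(x)=e^{-kx}(kx)^j/j!$, the sum in (4) is at most $x/(k\delta^2)$. Here $I$ may contain $0$.

**Example 2.** Let $p_{kj}(x)=\int_{A_j}K(x,1/k)(t)\,dt$ with the IG or RIG kernel, and $0\notin I$. For large $k$, the sum in (4) is at most $4\delta^{-2}\int(t-x)^2K(x,1/k)(t)\,dt$, which is $O(1/k)$ uniformly on $I$.

## 3 Uniform convergence of both estimators

The smoothing parameters are nonrandom functions of $n$, subject to the following conditions.

**Condition 1 (Asymmetric kernel density estimator).** $b\to0$ and $nb^{2a}\to\infty$, where $a=1$ for the gamma kernel and $a=1/2$ for the IG and RIG kernels.

**Condition 2 (Smoothed histogram).** $k\to\infty$ and $nk^{-2}\to\infty$.

These are the conditions of BS, except that they impose the stronger requirement $a=5/2$ on the IG and RIG kernels.

We need the cell probabilities, the largest cell error, and the total oscillation of a function $L$ over the cells:
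$$\pi_j=\int_{A_j}f(t)\,dt,\qquad D_k=\sup_{j\ge0}|\omega_j-\pi_j|,\qquad V_k(L)=\sum_{j\ge0}\Big(\sup_{A_j}L-\inf_{A_j}L\Big).$$
We also put
$$w(\delta)=\sup\{|f(t)-f(x)|:\ x\in I,\ t\ge0,\ |t-x|\le\delta\}.$$
Since $f$ is uniformly continuous on bounded sets, $w(\delta)\to0$ as $\delta\to0$.

The first proposition is the basic inequality.

**Proposition 3.1.** *For every $k\ge1$ we have $\mathbb E D_k\le n^{-1/2}$. Moreover, if $L$ is a probability density on $(0,+\infty)$ with $V_k(L)<\infty$, then for all $x\in I$ and $\delta>0$,*
$$\left|\frac1n\sum_{i=1}^nL(X_i)-f(x)\right|\le kD_k+\Big(\frac Mk+D_k\Big)V_k(L)+w(\delta)+M\int_{|t-x|>\delta}L(t)\,dt.\tag{5}$$

The only random quantity on the right is $D_k$, which depends on neither $x$ nor $L$. The second proposition bounds the two terms that involve the kernel.

**Proposition 3.2.** *Let $K$ be the gamma kernel, or let $K$ be the IG or RIG kernel and $0\notin I$. Let $a$ be as in Condition 1. There is a constant $C$ such that, for all small $b$, all $x\in I$ and all $k\ge1$,*
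$$V_k\big(K(x,b)\big)\le Cb^{-a}\qquad\text{and}\qquad\int_0^\infty(t-x)^2K(x,b)(t)\,dt\le Cb.$$

We can now state the two main results.

**Theorem 3.1 (Uniform Weak Consistency of $\hat f_b$).** *Let $f$ be a bounded continuous density on $[0,+\infty)$ and $I\subset[0,+\infty)$ a compact set, with $0\notin I$ for the IG and RIG kernels. If Condition 1 holds, then*
$$\sup_{x\in I}|\hat f_b(x)-f(x)|\stackrel{P}{\longrightarrow}0.$$

**Theorem 3.2 (Uniform Weak Consistency of $\hat f_k$).** *Let $f$ be a bounded continuous density on $[0,+\infty)$ and $I\subset[0,+\infty)$ a compact set on which the weights satisfy (4). If Condition 2 holds, then*
$$\sup_{x\in I}|\hat f_k(x)-f(x)|\stackrel{P}{\longrightarrow}0.$$

**Remark 1.** The proof of Theorem 3.1 uses the kernel only through the two bounds of Proposition 3.2, and $V_k$ never exceeds the total variation. The theorem therefore holds for any family of densities with total variation $O(b^{-a})$, $a>0$, and second moment $O(b)$ about $x$, both uniformly on $I$, provided $b\to0$ and $nb^{2a}\to\infty$. This recovers the extension in Remark 2 of BS.

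If the square in the proof of Proposition 3.1 is replaced by a hyperbolic cosine, the convergence becomes almost sure.

**Corollary 3.1 (Uniform Strong Consistency).** *Keep the assumptions on $f$, $I$ and the weights, and the values of $a$. The convergence in Theorem 3.1 holds almost surely if $b\to0$ and $nb^a/\ln n\to\infty$. The convergence in Theorem 3.2 holds almost surely if $k\to\infty$ and $n/(k\ln n)\to\infty$.*

These hypotheses already follow from Conditions 1 and 2, which give $nb^a\ge\sqrt n$ and $n/k\ge\sqrt n$ for large $n$. In particular, Corollary 3.1 contains Corollaries 3.1 and 3.2 of BS, with the same proviso about the origin.

## 4 The inverse Gaussian kernels at $x=0$

Theorem 3.1 of BS is worded for every compact subset of $[0,+\infty)$, while its proof takes $I=[\eta_1,\eta_2]$ with $\eta_1>0$. Our Theorem 3.1 includes the origin for the gamma kernel. For the other two kernels, the statement is false in general if their formulas are used down to the origin. The boundary defect of these kernels was pointed out by Igarashi and Kakizawa (2014), and the form of it that we need is easy to verify.

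**Proposition 4.1.** *Suppose that $f(0)>0$ and $b\to0$. Let $\hat f_b$ be the IG estimator, with any value assigned at $x=0$, or the RIG estimator, with formula (3) used for all $x\ge0$. Then $\sup_{x\in[0,1]}|\hat f_b(x)-f(x)|$ does not converge to $0$ in probability.*

## 5 Concluding remarks

For a bounded continuous density, the uniform consistency of both families reduces to the bound $\mathbb ED_k^2\le1/n$ and a comparison of Riemann sums. For the kernel estimator the cells are only a device of the proof, and their width is chosen between $n^{-1/2}$ and $b^a$.

The argument is aimed at consistency and does not give sharp rates. It also uses the boundedness of $f$, so it does not address the separate results of BS on $L_1$ convergence for arbitrary densities or on densities with a pole at the origin.

## A Appendix

### A.1 Proofs of the Propositions and Theorems of Section 3

**Proof of Proposition 3.1**

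Since $n\omega_j$ is binomial with parameters $n$ and $\pi_j$,
$$(\mathbb ED_k)^2\le\mathbb ED_k^2\le\sum_j\operatorname{Var}(\omega_j)\le\sum_j\frac{\pi_j}n=\frac1n.$$

Let $m_j$ be the infimum of $L$ on $A_j$, and $m_j+v_j$ its supremum. The contribution of $A_j$ to $n^{-1}\sum_iL(X_i)$ lies between $m_j\omega_j$ and $(m_j+v_j)\omega_j$. Its contribution to $\int Lf$ lies between $m_j\pi_j$ and $(m_j+v_j)\pi_j$. As $\pi_j\le M/k$, the two contributions differ by at most
$$m_j|\omega_j-\pi_j|+v_j\max(\omega_j,\pi_j)\le m_jD_k+v_j\Big(\frac Mk+D_k\Big).$$
Sum over $j$, using $\sum_jm_j\le k\int L=k$ and $\sum_jv_j=V_k(L)$. This bounds $|n^{-1}\sum_iL(X_i)-\int Lf|$ by the first two terms of (5).

The last two terms bound $|\int Lf-f(x)|\le\int L(t)|f(t)-f(x)|\,dt$, because $|f(t)-f(x)|$ is at most $w(\delta)$ when $|t-x|\le\delta$ and at most $M$ everywhere. ■

**Proof of Proposition 3.2**

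The second bound follows from the means and variances listed in Section 2.

For the first, write $K(t)=K(x,b)(t)$. For the kernels (1), (2) and (3), the function $tK'(t)/K(t)$ equals respectively
$$\frac{x-t}b,\qquad\frac1{2b}\Big(\frac1t-\frac t{x^2}\Big)-\frac32,\qquad\frac1{2b}\Big(\frac{(x-b)^2}t-t\Big)-\frac12.\tag{6}$$
Each of these decreases in $t$. Hence $K$ is unimodal, and $V_k(K)\le2\sup K$.

For the gamma kernel, put $s=x/b$ and $u=t/b$. Then $\Gamma(s+1)\ge\int_u^\infty y^se^{-y}dy\ge u^se^{-u}$, which says that $K(t)\le1/b$.

For the other two kernels, put $\eta=\min I>0$. If $b<\min(\eta/4,1/(2\eta))$, the last two expressions in (6) are positive at $t=\eta/2$ for every $x\ge\eta$. So the mode lies in $[\eta/2,+\infty)$. On that interval, dropping the exponential factor in (2) or (3) gives $K(t)=O(b^{-1/2})$ uniformly. ■

**Proof of Theorem 3.1**

Apply (5) to $L=K(x,b)$. By Proposition 3.2 and Markov's inequality, for small $b$ and any $k$ and $\delta$,
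$$\sup_{x\in I}|\hat f_b(x)-f(x)|\le R_n+w(\delta)+\frac{MCb}{\delta^2},\qquad R_n=kD_k+Cb^{-a}\Big(\frac Mk+D_k\Big).\tag{7}$$
Let $\theta=(nb^{2a})^{-1/4}$, which tends to $0$, and choose $k=\lceil\theta\sqrt n\,\rceil$. Since $b^{-a}=\theta^2\sqrt n$ and $\mathbb ED_k\le n^{-1/2}$,
$$\mathbb ER_n\le\theta+n^{-1/2}+C(M\theta+\theta^2)\longrightarrow0.$$
Thus $R_n\to0$ in probability. Let $n\to\infty$ and then $\delta\to0$ in (7). ■

**Proof of Theorem 3.2**

Let $L$ be the density equal to $kp_{kj}(x)$ on $A_j$. Then $\hat f_k(x)=n^{-1}\sum_iL(X_i)$ and $V_k(L)=0$. For $k\ge2/\delta$, inequality (5) gives
$$\sup_{x\in I}|\hat f_k(x)-f(x)|\le kD_k+w(\delta)+M\sup_{x\in I}\sum_{j:\,|j/k-x|>\delta/2}p_{kj}(x).\tag{8}$$
Here $\mathbb E(kD_k)\le k/\sqrt n\to0$, and the last term tends to $0$ by (4). Let $n\to\infty$ and then $\delta\to0$. ■

### A.2 Proofs of Corollary 3.1 and Proposition 4.1

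**Proof of Corollary 3.1**

Fix $0<\varepsilon\le2M$. Put $\lambda=\varepsilon/(2M)\le1$, $u=\lambda^2Mn/k$ and $Z_j=n(\omega_j-\pi_j)$. The binomial moment generating function and the bound $e^y-1-y\le y^2$ for $|y|\le1$ give $\mathbb Ee^{\pm\lambda Z_j}\le e^{n\pi_j\lambda^2}$. Since $n\pi_j\lambda^2\le u$ and $e^y-1\le ye^y$,
$$\mathbb E\cosh(\lambda nD_k)-1\le\sum_j\mathbb E\big(\cosh(\lambda Z_j)-1\big)\le\sum_jn\pi_j\lambda^2e^u\le ne^u.$$
Hence $\mathbb Ee^{\lambda nD_k}\le4ne^u$, and Markov's inequality yields
$$\mathbb P(kD_k>\varepsilon)\le4n\exp\left(-\frac{\varepsilon^2n}{4Mk}\right).$$
By the Borel–Cantelli lemma, $kD_k\to0$ almost surely whenever $n/(k\ln n)\to\infty$. Together with (8), this settles the case of $\hat f_k$.

For $\hat f_b$, take $k=\lceil(nb^{-a}/\ln n)^{1/2}\rceil$ in (7). The hypothesis $nb^a/\ln n\to\infty$ gives both $n/(k\ln n)\to\infty$ and $b^{-a}/k\to0$. Therefore $R_n=kD_k+C(b^{-a}/k)(M+kD_k)\to0$ almost surely. ■

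**Proof of Proposition 4.1**

For fixed $b$ and $t>0$, formula (2) tends to $0$ as $x\downarrow0$. So the IG estimator satisfies $\sup_{0<x\le1}|\hat f_b(x)-f(x)|\ge f(0)$ almost surely, for every $n$.

For the RIG kernel, the identity $(t+b)^2=(t-b)^2+4bt$ gives $\hat f_b(0)=e^{-2}\hat f_b(2b)$. Uniform convergence in probability on $[0,1]$ would then force $f(0)=e^{-2}f(0)$, contradicting $f(0)>0$. ■
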